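\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\makeatletter
\def\@biblabel#1{#1.}
\makeatother

\newcommand{\R}{{\mathbb R}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\Cn}{\mathcal{C}(\R^n)}
\newcommand{\Dn}{\mathcal{D}(\R^n)}
\newcommand{\Dz}{\mathcal{D}_0(\R^n)}
\newcommand{\Sn}{S_{n-1}}
\newcommand{\dd}{{\overrightarrow \partial}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Directed Subdifferentials as Limits of Differences of Convex Sets:\\
a Criterion without Delta-Convex Structure}
\author{Claude}
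\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baier, Farkhi and Roshchina built the directed subdifferential from directional derivatives and proved that, for quasidifferentiable functions, the result is a difference of two embedded convex sets. We determine, in every dimension and up to a factor depending only on the dimension, how far an arbitrary directed subdifferential is from such differences. The formula uses only values of the first directional derivative. It characterizes the functions to which their theorem extends by passing to the limit, and it describes the closure of the differences of sublinear functions in the Lipschitz norm.
\end{abstract}

\noindent{\bf Key Words:} directed subdifferential, directional derivatives, difference of convex (delta-convex, DC) functions, differences of sets, Lipschitz approximation

\noindent{\bf MSC:} 49J52, 26B25, 52A20, 41A30

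\section{Introduction}

Baier and Farkhi \cite{BF1} embedded the convex compact subsets of $\R^n$ into the Banach space of directed sets, where they can be subtracted. With this embedding $J_n$, the directed subdifferential was first defined as a difference $J_n(A)-J_n(B)$, for delta-convex (DC) functions in \cite{BF2} and for quasidifferentiable (QD) functions in \cite{BFR12}. The main theorem of Baier, Farkhi and Roshchina \cite{BFR14} recovers this difference from iterated directional derivatives, so that $A$ and $B$ need not be known. Their recursion applies to a wider class, the directed subdifferentiable functions. Calculus rules for this class were proved in \cite{BFR16}, and Khan \cite{Khan} showed that its locally Lipschitz members are exactly the lexicographically smooth functions of Nesterov \cite{Nes}.

Outside the QD class, these results do not say whether the directed subdifferential is still generated by convex sets, i.e.~whether it is a limit of differences $J_n(A)-J_n(B)$. The question affects the calculus. The product of a matrix and a directed set had been defined only for such limits, and this is named in \cite[Sect.~4]{BFR16} as the obstacle to a multivariate chain rule.

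We answer the question in quantitative form. To the directional derivative $f'(x;\cdot)$ we attach a number $\tau$, the trapezoid index, obtained by comparing its slopes on the parallel sides of trapezoids. No convex function or set has to be supplied to define it. We prove (Theorem~\ref{thm:main}) that every directed subdifferential satisfies
$$
\frac{\tau}{2\sqrt2}\;\le\;\inf_{A,B}\big\|\dd f(x)-\big(J_n(A)-J_n(B)\big)\big\|\;\le\;C_n\,\tau\;.
$$
Moreover, if $f$ is merely directionally differentiable, then $\tau=0$ holds iff all the iterated derivatives exist, with the bounds required in \cite{BFR14}, and produce a limit of differences of convex sets. Every such limit arises in this way.

The underlying problem is approximation by differences of sublinear functions in the Lipschitz norm. It differs from uniform approximation by DC functions, which is possible for every Lipschitz function \cite{Cep}. Our index combines the control functions of Vesel\'y and Zaj\'{\i}\v{c}ek \cite{VZ} and their martingale interpretation (see Kalton, Konyagin and Vesel\'y \cite{KKV}) with an error term of the type used by P\'ales \cite{Pal}, who decomposed approximately convex functions of one variable. Distance formulas of a similar flavour are known for other function spaces \cite{GJ,DSYYZ}; we know of none for DC functions of several variables. Conditions along lines, which are enough to recognize DC functions, turn out to be insufficient here from dimension three on.

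Section~\ref{SecPrelim} collects the facts on directed sets and DC functions that we use. The index and the main theorem are presented in Section~\ref{SecIndex}. The proof has two stages: in Section~\ref{SecOne} we approximate the slopes in one direction at a time, and in Section~\ref{SecAll} we approximate them in all directions at once. Section~\ref{SecClass} contains consequences and three examples.

\section{Directed Sets and Sublinear Functions -- Basic Facts}\label{SecPrelim}

We write $\|\cdot\|$ for the Euclidean norm, $\Sn$ for the unit sphere, $e^1,\dots,e^n$ for the standard basis and $t_+:=\max\{t,0\}$. The nonempty convex compact subsets of $\R^n$ form the cone $\Cn$, and $\delta^*(\cdot,A)$ is the support function of $A\in\Cn$. The least Lipschitz constant of $F$ is $\Lip F\in[0,\infty]$. `Homogeneous' means positively homogeneous of degree one, and $f'(x;l):=\lim_{t\downarrow0}(f(x+tl)-f(x))/t$ is always required to be finite.

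A \emph{directed set} in $\R$ is a pair of reals $(a_1(l))_{l=\pm1}$, with the maximum norm. For $n\ge2$ it is a family $(\overrightarrow{A_{n-1}(l)},a_n(l))_{l\in\Sn}$, where $a_n$ is a continuous real function and the $\overrightarrow{A_{n-1}(l)}$ are uniformly bounded directed sets in $\R^{n-1}$. Its norm is the supremum of the norms of all components. With componentwise operations, the directed sets form a Banach space $\Dn$. The embedding $J_n:\Cn\to\Dn$ records the embedded supporting faces of a set and its support function, and it is positively linear \cite{BF1}. The closed subspace generated by convex sets is
$$
\Dz:=\mathrm{cl}\,\{J_n(A)-J_n(B)\,|\,A,B\in\Cn\}\;.
$$

For each $l\in\Sn$ a linear isometry $\Pi_{n-1,l}^{\top}$ of $\R^{n-1}$ onto $l^\perp$ is fixed.

\begin{definition}[{\cite{BFR14}}]
A function $f:\R^n\to\R$ is \emph{$M$-directed subdifferentiable} at $x$, iff $f'(x;\cdot)$ exists, is continuous, is bounded by $M$ in absolute value on $\Sn$ and, if $n\ge2$, all the functions $f_l:=f'(x;l+\Pi_{n-1,l}^{\top}(\cdot))$, $l\in\Sn$, are $M$-directed subdifferentiable at $0$. If this holds for some $M$, then $f$ is \emph{directed subdifferentiable} at $x$, and
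$$
\dd f(x):=(f'(x;l))_{l=\pm1}\quad(n=1),\qquad
\dd f(x):=\big(\dd f_l(0),f'(x;l)\big)_{l\in\Sn}\quad(n\ge2).
$$
\end{definition}

Both notions are unchanged if $(f,x)$ is replaced by $(f'(x;\cdot),0)$. The least admissible $M$ is $\|\dd f(x)\|$, and $\dd f(x)$ is linear in $f$ \cite[Proposition~2.6]{BFR16}. The result that we extend is the following.

\begin{theorem}[{\cite[Theorem~4.1, Corollary~4.1]{BFR14}}]\label{thm:BFR}
Let $f$ be QD at $x$, i.e.\ $f'(x;\cdot)=\delta^*(\cdot,A)-\delta^*(\cdot,B)$ with $A,B\in\Cn$. Then $f$ is directed subdifferentiable at $x$ and $\dd f(x)=J_n(A)-J_n(B)$.
\end{theorem}

The norm of $\Dn$ is a Lipschitz norm in disguise (compare \cite{BF1,Khan}).

\begin{lemma}\label{lem:norm}
\begin{itemize}
\item[(i)] If $f$ is directed subdifferentiable at $x$, then
$$\|\dd f(x)\|\le\Lip f'(x;\cdot)\le\sqrt2\,\|\dd f(x)\|\;.$$
\item[(ii)] If the functions $f_k$ are directed subdifferentiable at $x$ and $\Lip(f-f_k)\to0$, then so is $f$.
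\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\phi:=f'(x;\cdot)$ and $M:=\|\dd f(x)\|$. The case $n=1$ is clear. The first inequality follows by induction from $\Lip f_l'(0;\cdot)\le\Lip f_l\le\Lip\phi$. By homogeneity,
$$\phi'(l;\alpha l+\Pi_{n-1,l}^\top y)=\alpha\phi(l)+f_l'(0;y)\qquad(l\in\Sn),$$
and the absolute value of this is at most $M(|\alpha|+\|y\|)$. Hence $|\phi'(z;v)|\le\sqrt2M\|v\|$ for all $z,v$. As $\phi$ is continuous, the second inequality follows.

(ii) The difference quotients of $f$ and $f_k$ in direction $l$ differ by at most $\|l\|\Lip(f-f_k)$. So $f'(x;\cdot)$ exists and is the limit of $f_k'(x;\cdot)$ in the Lipschitz norm, and $\Lip(f_l-(f_k)_l)\to0$. By induction every $f_l$ is directed subdifferentiable at $0$. By (i), the constant $\Lip f'(x;\cdot)$ works for all $l$.
\end{proof}

A \emph{DS function} is a difference of two finite sublinear functions, i.e.~of two support functions. A map between Euclidean spaces is DS, iff its coordinates are. DS maps are Lipschitz. Taking directional derivatives at $0$ shows that every homogeneous DC function is DS, and locally DC functions on $\R^n$ are DC \cite{Har}. Thus three standard theorems take the following form.
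\begin{itemize}
\item[(D1)] Compositions of DS maps are DS \cite{Har}. In particular, norms of DS maps and finite maxima and minima of DS functions are DS.
\item[(D2)] A bi-Lipschitz DS bijection between Euclidean spaces has a DS inverse \cite[Theorem~5.2]{VZ}.
\item[(D3)] A continuous homogeneous function that agrees at each point with one of finitely many DS functions is DS \cite[Lemma~4.8]{VZ}.
\end{itemize}
We use (D1) without comment. We also use McShane's theorem \cite{McS}: a real Lipschitz function on a subset of $\R^n$ extends to $\R^n$ with the same constant.

\section{The Trapezoid Index and the Distance Formula}\label{SecIndex}

For a function $\phi$ on $\R^n$, vectors $c,a\in\R^n$ and $0<\lambda<1$, let
$$
\Delta_\lambda\phi(c,a):=\lambda\phi(c+(1-\lambda)a)+(1-\lambda)\phi(c-\lambda a)-\phi(c)\;.
$$
A \emph{trapezoid step} from $c$ with parameters $a,b\in\R^n$ and $\lambda$ moves to each of the points $c+(1-\lambda)a$, $c+(1-\lambda)b$ with probability $\lambda/2$, and to each of $c-\lambda a$, $c-\lambda b$ with probability $(1-\lambda)/2$. These points have mean $c$. They are the vertices of a possibly degenerate trapezoid whose diagonals meet at $c$. For $\eps\ge0$, the \emph{$\eps$-excess} of $\phi$ on the step is
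$$
\big(\,|\Delta_\lambda\phi(c,a)-\Delta_\lambda\phi(c,b)|-\eps\lambda(1-\lambda)\|a-b\|\,\big)_+\;.
$$

To interpret it, take $v\in\Sn$ and two parallel segments $I=[x,x+sv]$, $I'=[z,z+tv]$ with $s,t>0$. Write $\phi[I]:=(\phi(x+sv)-\phi(x))/s$ for the slope on $I$. The four endpoints are reached by the step with
$$
\lambda=\frac{s}{s+t},\qquad a=z+tv-x,\qquad b=z-x-sv,\qquad c=x+\lambda a\;,
$$
and for this step
\begin{equation}\label{eq:slopes}
\begin{gathered}
\Delta_\lambda\phi(c,a)-\Delta_\lambda\phi(c,b)=\mu\,(\phi[I']-\phi[I])\;,\\
\mu:=\lambda(1-\lambda)\|a-b\|=\lambda t=(1-\lambda)s\;.
\end{gathered}
\end{equation}
Every step with $a\ne b$ has this form. So the excess is positive exactly when the slopes on the two parallel sides differ by more than $\eps$.

A \emph{trapezoid walk} $Z_0,\dots,Z_N$, $N\ge0$, starts at a fixed point and makes $N$ trapezoid steps, whose parameters may depend on the outcomes of the earlier steps. It is a finite tree, and all expectations below are finite sums.

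\begin{definition}{\bf (trapezoid index)}
A homogeneous function $\phi:\R^n\to\R$ \emph{passes the $\eps$-test}, iff there is $K\ge0$ such that for every trapezoid walk
$$
\Ex\sum_{j=1}^N X_j\le K\,\Ex\|Z_N\|\;,
$$
where $X_j$ is the $\eps$-excess of $\phi$ on the $j$-th step. The \emph{trapezoid index} $\tau(\phi)\in[0,\infty]$ is the infimum of all $\eps\ge0$ for which $\phi$ passes the $\eps$-test.
\end{definition}

\begin{theorem}\label{thm:main}
For every $n$ there is a constant $C_n$ with the following properties. Let $f:\R^n\to\R$ be directionally differentiable at $x$ and $\phi:=f'(x;\cdot)$.
\begin{itemize}
\item[(i)] We have
$$\tfrac12\,\tau(\phi)\le\inf\{\Lip(\phi-h)\,|\,h\text{ is DS}\}\le C_n\tau(\phi)\;.$$
\item[(ii)] If $f$ is directed subdifferentiable at $x$, then
$$\tfrac1{2\sqrt2}\,\tau(\phi)\le\mathrm{dist}\big(\dd f(x),\Dz\big)\le C_n\tau(\phi)\;.$$
\item[(iii)] $\tau(\phi)=0$ holds iff $f$ is directed subdifferentiable at $x$ and there are $A_k,B_k\in\Cn$ with
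\begin{equation}\label{eq:limit}
\dd f(x)=\lim_{k\to\infty}\big(J_n(A_k)-J_n(B_k)\big)\;.
\end{equation}
In that case \eqref{eq:limit} holds precisely for those sequences for which $\delta^*(\cdot,A_k)-\delta^*(\cdot,B_k)\to\phi$ in the Lipschitz norm.
\end{itemize}
Every element of $\Dz$ is the directed subdifferential at $0$ of exactly one homogeneous function of index zero.
\end{theorem}

The proof is completed at the end of Section~\ref{SecAll}. Its first step turns the test into a control function. We use the familiar device of an infimum over martingales (compare \cite{KKV}).

\begin{lemma}\label{lem:control}
A homogeneous function $\phi$ passes the $\eps$-test iff there is a sublinear $g:\R^n\to\R$ such that, for all $c,a,b,\lambda$,
\begin{equation}\label{eq:control}
|\Delta_\lambda\phi(c,a)-\Delta_\lambda\phi(c,b)|\le\Delta_\lambda g(c,a)+\Delta_\lambda g(c,b)+\eps\lambda(1-\lambda)\|a-b\|\;.
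\end{equation}
\end{lemma}
\begin{proof}
The mean increment of a function $g$ on a step is $\frac12(\Delta_\lambda g(c,a)+\Delta_\lambda g(c,b))$. If \eqref{eq:control} holds, subtract a linear function to make $g\ge0$. Summing over the steps gives $\Ex\sum X_j\le2\,\Ex g(Z_N)\le2\Lip g\cdot\Ex\|Z_N\|$.

Conversely, let $g(z)$ be the infimum of $K\Ex\|Z_N\|-\Ex\sum X_j$ over the walks starting at $z$. Then $0\le g\le K\|\cdot\|$, and $g$ is homogeneous. Make one step from $c$ and continue with nearly optimal walks, padded to equal length by steps with $a=b=0$. This shows that the excess of any step is at most the mean increment of $g$ on it. The choice $a=b$ shows that $g$ is convex, and \eqref{eq:control} follows.
\end{proof}

\begin{remark}\label{rem:easy}
Let $\phi=g_1-g_2+r$ with $g_1,g_2$ sublinear. By \eqref{eq:slopes}, inequality \eqref{eq:control} holds with $g=g_1+g_2$ and $\eps=2\Lip r$. This proves the first inequality of Theorem~\ref{thm:main}(i). On the other hand, \eqref{eq:control} with $\eps=0$ and $b=0$ makes $g+\phi$ convex. Hence the hypothesis of Theorem~\ref{thm:BFR} says exactly that $f'(x;\cdot)$ passes the $0$-test.
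\end{remark}

\section{Approximation along One Direction}\label{SecOne}

For $v\in\Sn$ let $\Lip_vF$ be the supremum of $|F[I]|$ over all segments $I$ parallel to $v$. For homogeneous $F$ put
$$
\omega(F):=\sup_{v\in\Sn}\;\inf\{\Lip_v(F-h)\,|\,h\text{ is DS}\}\;.
$$
Here $h$ may depend on $v$, and nothing is required of its slopes in other directions.

\subsection{Sublinear Functions}

Fix $v$ and write $(u,y)$ for $u+yv$, where $u\in v^\perp$ and $y\in\R$. A \emph{$v$-hinge} is a function
$$
h(u,y)=c_0y+\sum_{j=1}^Nc_j\,(y-\theta_j(u))_+\qquad(N\ge1,\ c_j\in\R)
$$
with DS functions $\theta_j$ on $v^\perp$. Their graphs are its \emph{walls}.

Finitely many walls determine \emph{bands}: these are the nonempty sets obtained by prescribing a nonzero sign for each $y-\theta_j(u)$. A band has the form $B=\{\theta^-(u)<y<\theta^+(u)\}$, where $\theta^\pm$ are DS, except that one of them may be identically infinite. A \emph{section} of $B$ is the closure of a nonempty intersection of $B$ with a line parallel to $v$. A hinge has one and the same slope on all sections of a band.

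The DS map $Q_B(u,y):=(u,\min\{\max\{y,\theta^-(u)\},\theta^+(u)\})$ is the identity on each section of $B$ and is constant on each section of any other band. Every line parallel to $v$ is a finite union of sections. This gives a patching rule.
\begin{itemize}
\item[(P)] Suppose that for each band $B$ there is a DS function $h_B$ with $|(F-h_B)[I]|\le\eta$ for all segments $I$ in sections of $B$. Then the DS function $h:=\sum_Bh_B\circ Q_B$ satisfies $\Lip_v(F-h)\le\eta$.
\end{itemize}

The walls in the next lemma are built as in Zaj\'{\i}\v{c}ek's covering of the kinks of a convex function by DC surfaces \cite{Zaj}.

\begin{lemma}\label{lem:hinge}
For every DS function $g$, every $v\in\Sn$ and every $\delta>0$ there is a $v$-hinge $h$ with $\Lip_v(g-h)\le\delta$.
\end{lemma}
\begin{proof}
Hinges form a vector space, so let $g=\delta^*(\cdot,A)$. If $\langle\cdot,v\rangle$ equals a constant $p$ on $A$, take $h=py$. Otherwise subdivide its range by points $p_0<\dots<p_N$ with gaps at most $\delta$. Let $\gamma_p$ be the restriction to $v^\perp$ of the support function of $A\cap\{\langle\cdot,v\rangle=p\}$. Then
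$$g(u,y)=\max_{p_0\le p\le p_N}(\gamma_p(u)+py)\;,$$
the maximized expression is concave in $p$, and the one-sided slopes of $g(u,\cdot)$ at $y$ are maximizers. The DS functions $\theta_j:=(\gamma_{p_{j-1}}-\gamma_{p_j})/(p_j-p_{j-1})$ are nondecreasing in $j$. If $y>\theta_j(u)$, then every maximizer is larger than $p_{j-1}$. If $y<\theta_j(u)$, then every maximizer is smaller than $p_j$. Hence $h:=p_0y+\sum_j(p_j-p_{j-1})(y-\theta_j(u))_+$ works.
\end{proof}

\subsection{Functions without a Delta-Convex Structure}

\begin{prop}\label{prop:one}
If a homogeneous function $\phi$ passes the $\eps$-test, then $\phi$ is Lipschitz and $\omega(\phi)\le3\eps$.
\end{prop}
\begin{proof}
Take $g$ from Lemma~\ref{lem:control}, let $L:=\Lip g$ and fix $v\in\Sn$. In the notation of \eqref{eq:slopes},
\begin{equation}\label{eq:two}
|\phi[I']-\phi[I]|\le\eps+\big(\Delta_\lambda g(c,a)+\Delta_\lambda g(c,b)\big)/\mu\;.
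\end{equation}
If $I'$ begins where $I$ ends, then $b=0$ and the right-hand side equals $\eps+g[I']-g[I]$. In particular, the slopes of $\phi$ on $[x,x+sv]$ and $[x,x+tv]$ differ by at most $\eps+2L$. For $I=[x,x+tv]$ and $I'=[0,tv]$, inequality \eqref{eq:two} gives $|\phi[I]-\phi(v)|\le\eps+2L(1+\|x\|/t)$. Letting $t\to\infty$ we get $\Lip_v\phi\le|\phi(v)|+2\eps+4L$. Applied to $v=e^1,\dots,e^n$, this shows that $\phi$ is Lipschitz.

Let $\delta>0$ and $\eps':=\eps+2\delta$. Approximate $g$ by a hinge as in Lemma~\ref{lem:hinge}, and let $B$ be one of its bands. By (P), it is enough to find $h_B$ with $\eta=3\eps'$. On the sections of $B$ all slopes of $g$ are within $\delta$ of one number. So the slopes of $\phi$ on adjacent segments of a section differ by at most $\eps'$. Taking convex combinations, we obtain
\begin{equation}\label{eq:nested}
|\phi[I]-\phi[I']|\le\eps'\qquad\text{if $I\subset I'$ lie in a section of $B$.}
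\end{equation}
If $\theta^+\equiv+\infty$, stretch $I'$ upwards. Then $\phi[I']\to\phi(v)$, and $h_B:=\phi(v)y$ works. If $\theta^-\equiv-\infty$, take $h_B:=-\phi(-v)y$.

In the remaining case define DS functions on $v^\perp$ by
$$w:=\theta^+-\theta^-,\qquad m:=\tfrac12(\theta^++\theta^-),\qquad\gamma(u):=g(u,m(u))\;.$$
For $u\in\Omega:=\{w>0\}$ let $\sigma(u)$ be the slope of $\phi$ on the whole section over $u$. We apply \eqref{eq:two} to the sections over $u,z\in\Omega$. Here $\mu=\lambda w(z)=(1-\lambda)w(u)$ and $c=(1-\lambda)(u,m(u))+\lambda(z,m(z))$. Put $\bar u:=(1-\lambda)u+\lambda z$, and for functions $F$ on $v^\perp$ abbreviate $\Delta F:=\Delta_\lambda F(\bar u,z-u)$. We have
$$
g(u,\theta^-(u))+g(u,\theta^+(u))\le2\gamma(u)+\delta w(u)\;,
$$
the same inequality at $z$, and $g(c)\ge\gamma(\bar u)-L|\Delta m|$. Therefore
$$
\Delta_\lambda g(c,a)+\Delta_\lambda g(c,b)\le2\Delta\gamma+2L|\Delta m|+2\delta\mu\le\Delta G+2\delta\mu\;,
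$$
where $G:=2\gamma_1+2L(m_1+m_2)$ for decompositions $\gamma=\gamma_1-\gamma_2$, $m=m_1-m_2$ into sublinear functions.

Choose a subgradient $q_u\in\partial G(u)$ and set $D_u:=G-\langle q_u,\cdot\rangle$. Then $D_u\ge0$ and $D_u(u)=0$, so $\Delta G=\Delta D_u\le\lambda D_u(z)$. Hence
\begin{equation}\label{eq:sigma}
|\sigma(u)-\sigma(z)|\le\eps'+D_u(z)/w(z)\qquad(u,z\in\Omega).
\end{equation}
Now define
$$
h_B(z,y):=\sup_{u\in\Omega}\big[\sigma(u)(y-\theta^-(z))-2D_u(z)\big]\;.
$$
It is finite, because $\sigma(u)$ and $q_u$ are bounded. Write $\theta^-=\vartheta_1-\vartheta_2$ with sublinear $\vartheta_i$. Adding $(\Lip\phi)(\vartheta_1+\vartheta_2)+2G$ makes every function under the supremum sublinear. So $h_B$ is DS.

For $z\in\Omega$ the function $\chi(s):=h_B(z,\theta^-(z)+s)-\sigma(z)s$ is convex. The choice $u=z$ and \eqref{eq:sigma} give $0\le\chi(s)\le\eps's$ for $0\le s\le2w(z)$. Thus the slopes of $\chi$ on $[0,w(z)]$ lie in $[0,2\eps']$. Together with \eqref{eq:nested}, this gives the required bound $3\eps'$. Finally let $\delta\downarrow0$.
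\end{proof}

\subsection{Compositions}

The following lemma lets us restrict the problem to curved sets of lower dimension.

\begin{lemma}\label{lem:comp}
If $\phi:\R^n\to\R$ is homogeneous and Lipschitz and $\Phi:\R^k\to\R^n$ is DS, then $\omega(\phi\circ\Phi)\le\omega(\phi)\Lip\Phi$.
\end{lemma}
\begin{proof}
Let $\eta>\omega(\phi)\Lip\Phi$. For each $q$ in the closed ball of radius $\Lip\Phi$ there are a DS function $h_q$ and an open neighbourhood $N_q$ of $q$ such that
$$
|(\phi-h_q)(x+tq')-(\phi-h_q)(x)|\le\eta t\qquad(x\in\R^n,\ t>0,\ q'\in N_q).
$$
Indeed, we can arrange this for $q'=q$ with a constant smaller than $\eta$, and $\phi-h_q$ is Lipschitz. By compactness, every sufficiently small subset of the ball lies in some $N_q$.

Fix $v\in S_{k-1}$. Apply Lemma~\ref{lem:hinge} with a small $\delta$ to each coordinate of $\Phi$, and collect all the walls. For each resulting band $B$, the difference quotients of $\Phi$ on its sections form a subset of the ball of diameter at most $2\sqrt n\,\delta$. So they lie in a single $N_q$, and (P) applies to $\phi\circ\Phi$ with $h_B:=h_q\circ\Phi$.
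\end{proof}

\section{Approximation along All Directions}\label{SecAll}

In this section $C,C_1,C_2$ denote constants that depend only on $n$. The value of $C$ may change from line to line.

\begin{theorem}\label{thm:joint}
If $\phi:\R^n\to\R$ is homogeneous and Lipschitz and $\eps>\omega(\phi)$, then there is a DS function $H$ with $\Lip(\phi-H)\le C\eps$.
\end{theorem}

We construct $H$ on sets of increasing dimension. Section~\ref{SecOne} gives no bound on the number or steepness of the walls, so the estimates must not involve these quantities.

\subsection{Sheets, Complexes and Stacks}

A \emph{$k$-sheet} over a $k$-dimensional subspace $V$ is a set $\{u+\Theta(u)\,|\,u\in V\}$, where $\Theta:V\to V^\perp$ is DS. We call $\Lip\Theta$ its \emph{steepness} over $V$. A \emph{$k$-complex} is a nonempty finite union of $k$-sheets. It is \emph{$\delta$-flat}, iff each sheet has steepness at most $\delta$ over some subspace of its own. It is a \emph{$\Lambda$-stack}, iff all its sheets have steepness at most $\Lambda$ over one common subspace. The orthogonal projection onto $V$ is denoted by $\pi_V$.

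\begin{lemma}\label{lem:flat}
\begin{itemize}
\item[(i)] For each $\delta\in\,]0,1]$, every $k$-complex is contained in a $\delta$-flat $k$-complex.
\item[(ii)] There are $M$ and $\Lambda$, depending only on $n$, such that every $k$-complex in $\R^n$ is covered by at most $M$ $k$-complexes $Y_i$ for which all the unions $Y_i\cup Y_j$, including those with $i=j$, are $\Lambda$-stacks.
\end{itemize}
\end{lemma}
\begin{proof}
We begin with a change of base. Let $V,V'$ be $k$-dimensional subspaces with $\|\pi_Vz\|\ge c\|z\|$ on $V'$, where $0<c\le1$. Let $R:V'\to\R^n$ be DS with $\Lip R\le c/2$. By the contraction principle, $z\mapsto\pi_V(z+R(z))$ is a bijection of $V'$ onto $V$ with a $(2/c)$-Lipschitz inverse. By (D2), the set $\{z+R(z)\,|\,z\in V'\}$ is a sheet over $V$ of steepness at most $3/c$. If $V=V'$ and $c=1$, its steepness is at most $2\Lip R$.

(i) A convex compact set is a finite union of convex compact sets of small diameter. So its support function is a finite maximum of support functions, each close to a linear function in the Lipschitz norm. Consequently, a DS map $\Theta:V\to V^\perp$ agrees at each point with one of finitely many maps $T+R$, where $T$ is linear, $R$ is DS and $\Lip R\le\delta/2$. The graph of $T+R$ is $\{z+R(\pi_Vz)\,|\,z\in V'\}$, where $V'$ is the graph of $T$. It has steepness at most $\delta$ over $V'$.

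(ii) Any two $k$-dimensional subspaces have a common complement $V^\perp$. Then $\pi_V$ is bounded below on both, uniformly for nearby pairs. By compactness, the Grassmannian can be covered by finitely many sets $\mathcal G_i$, with subspaces $V_{ij}$ and a number $c\in\,]0,1]$, such that $\|\pi_{V_{ij}}z\|\ge c\|z\|$ on every member of $\mathcal G_i\cup\mathcal G_j$. Apply (i) with $\delta=c/2$. Let $Y_i$ collect the sheets whose subspace lies in $\mathcal G_i$, and discard the empty $Y_i$. The change of base gives the claim with $\Lambda=3/c$.
\end{proof}

From now on $\Lambda$ is this constant, and `stack' means $\Lambda$-stack. For a sheet given by $\Theta_\alpha:V_\alpha\to V_\alpha^\perp$ put $d_\alpha(u+y):=\|y-\Theta_\alpha(u)\|$, where $u\in V_\alpha$, $y\in V_\alpha^\perp$. This DS function vanishes on the sheet and dominates the distance to it. For a stack $Y$, the function $d_Y:=\min_\alpha d_\alpha$ has the same properties with respect to $Y$, and it is $(1+\Lambda)$-Lipschitz.

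\begin{lemma}\label{lem:ext}
Let $a$ be a Lipschitz function on a complex $Y$ which agrees on each sheet with a DS function. Then $a$ has a DS extension to $\R^n$. If $Y$ is a stack, the extension can be chosen $(C\Lip a)$-Lipschitz.
\end{lemma}
\begin{proof}
Let $a_\alpha$ be DS and equal to $a$ on the sheet $\alpha$, and put $K:=\Lip a+\max_\alpha\Lip a_\alpha$. Then $a_\alpha+Kd_\alpha\ge a$ on $Y$, so $\min_\alpha(a_\alpha+Kd_\alpha)$ extends $a$. For a stack we may take $a_\alpha(u+y):=a(u+\Theta_\alpha(u))$, which satisfies $\Lip a_\alpha\le(1+\Lambda)\Lip a$.
\end{proof}

We shall twice use the shortest-path method for systems of difference inequalities. Let $(b_{ij})$ be a finite square array of DS functions such that the sum along every closed chain of indices is nonnegative. Let $b^*_{ij}$ be the pointwise infimum of $b_{ii_1}+b_{i_1i_2}+\dots+b_{i_rj}$ over all chains from $i$ to $j$, the empty chain being allowed if $i=j$. Chains without repetitions suffice. Hence $b_{ij}^*$ is DS, and
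\begin{equation}\label{eq:chain}
b^*_{ii}=0,\qquad b^*_{ij}\le b_{ij},\qquad b^*_{il}\le b^*_{ij}+b^*_{jl}\;.
\end{equation}

\begin{lemma}\label{lem:glue}
Let $\phi$ be Lipschitz and let $Y_1,Y_2,\dots$ be at most $M$ stacks of dimension $k$. Suppose that for all $i,j$ there is a DS function $H_{ij}$ such that $\phi-H_{ij}$ is $\eta$-Lipschitz on $Y_i\cup Y_j$. Then there is a DS function $H$ such that $\phi-H$ is $C\eta$-Lipschitz on $\bigcup_iY_i$.
\end{lemma}
\begin{proof}
We may assume $H_{ij}=H_{ji}$. Let $\zeta_{ij}=\zeta_{ji}$ be an $\eta$-Lipschitz extension to $\R^n$ of the restriction of $\phi-H_{ij}$ to $Y_i\cup Y_j$. On $Y_i$ we have $\zeta_{ii}-\zeta_{ij}=H_{ij}-H_{ii}$. By Lemma~\ref{lem:ext}, this function on $Y_i$ has a $C\eta$-Lipschitz DS extension $a_{ij}$. It follows that $|\zeta_{ii}-\zeta_{ij}-a_{ij}|\le C_1\eta\,d_{Y_i}$ on $\R^n$. The $C\eta$-Lipschitz DS functions $b_{ij}:=a_{ij}-a_{ji}+C_1\eta(d_{Y_i}+d_{Y_j})$ therefore satisfy
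$$
0\le b_{ij}-(\zeta_{ii}-\zeta_{jj})\le2C_1\eta\,(d_{Y_i}+d_{Y_j})\;.
$$
So closed chains have nonnegative sums. As there are at most $M$ indices, the functions $E_i:=\zeta_{ii}-b^*_{i1}$ are $C\eta$-Lipschitz. By \eqref{eq:chain}, $b^*_{i1}-b^*_{j1}\le b_{ij}$ for all $i,j$, whence $|E_i-E_j|\le2C_1\eta(d_{Y_i}+d_{Y_j})$. For $x\in Y_i$ and $z\in Y_j$ we get
$$
|E_i(x)-E_j(z)|\le C\eta\|x-z\|+2C_1\eta\,d_{Y_i}(z)\le C\eta\|x-z\|\;.
$$
Thus the $E_i$ define one $C\eta$-Lipschitz function $E$ on the union. On $Y_i$ we have $\phi-E=H_{ii}+b^*_{i1}$, so Lemma~\ref{lem:ext} extends $\phi-E$ to the required $H$.
\end{proof}

\subsection{Extension from the Walls}

The next lemma raises the dimension by one. It uses a variant of McShane's formula, in which a point is joined to the walls by segments parallel to the coordinate axes. Length is penalized, and this forces a minimizing segment to stop at the first wall and to meet it transversally.

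\begin{lemma}\label{lem:walls}
Let $1\le k\le n$, $\delta:=1/(18\sqrt k)$ and $\eta>0$. Let $W$ be a $\delta$-flat $(k-1)$-complex in $\R^k$ and let $F:\R^k\to\R$ be Lipschitz. Suppose that for $m=1,\dots,k$ there is an $e^m$-hinge $h_m$, with walls contained in $W$, such that $\Lip_{e^m}(F-h_m)\le\eta$. Let $G^0$ be a DS function such that $F-G^0$ is $\eta$-Lipschitz on $W$. Then there is a DS function $G$ with $G=G^0$ on $W$ and $\Lip(F-G)\le C\eta$.
\end{lemma}
\begin{proof}
Write the sheets of $W$ as $W_i=\{\psi_i=0\}$, where $\psi_i$ is DS and $\Lip(\psi_i-\langle\nu_i,\cdot\rangle)\le\delta$ for a unit vector $\nu_i=(\nu_{i1},\dots,\nu_{ik})$. Put $d:=\min_i|\psi_i|$. Call the pair $(i,m)$ \emph{admissible}, iff $|\nu_{im}|\ge2\delta$. In this case $\psi_i$ is monotone along $e^m$, with slopes at least $\delta$ in absolute value. So $x+\R e^m$ meets $W_i$ in exactly one point $P_{im}x=x+t_{im}(x)e^m$. The function $t_{im}$ is Lipschitz with constant $\ell:=2/\delta$. It is DS, by (D2) applied to the map that replaces the $m$-th coordinate of $x$ by $\psi_i(x)$.

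Let $\zeta$ be an $\eta$-Lipschitz extension to $\R^k$ of the restriction of $F-G^0$ to $W$, and let $r_m:=F-h_m$. For admissible pairs define
$$
E_{im}(x):=\zeta(P_{im}x)+r_m(x)-r_m(P_{im}x)+4\eta|t_{im}(x)|\;,\qquad E:=\min E_{im}\;.
$$
Since $F-E_{im}=G^0\circ P_{im}+h_m-h_m\circ P_{im}-4\eta|t_{im}|$, the function $G:=F-E$ is DS. Moreover,
$$
\zeta+2\eta|t_{im}|\le E_{im}\le\zeta+6\eta|t_{im}|\;.
$$
For each $i$ there is $m$ with $|\nu_{im}|\ge1/\sqrt k$, and then $|t_{im}|\le2\sqrt k\,|\psi_i|$. Hence $E=\zeta$ on $W$, i.e.~$G=G^0$ on $W$. Also, if $(i,m)$ is \emph{active} at $x$, meaning that $E_{im}(x)=E(x)$, then $|t_{im}(x)|\le6\sqrt k\,d(x)$.

Let $(i,m)$ be active at $x\notin W$ and write $P:=P_{im}$. If a sheet $W_j$ meets $[x,Px]$, then
$$
0<d(x)\le|\psi_j(x)|\le(|\nu_{jm}|+\delta)\,6\sqrt k\,d(x)\;,
$$
so $(j,m)$ is admissible. The expression $\zeta(x+te^m)-r_m(x+te^m)+4\eta|t|$ increases strictly as $t$ moves away from $0$. By minimality, $[x,Px[$ does not meet $W$. So it lies in the component $U$ of $\R^k\setminus W$ that contains $x$.

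Assume for definiteness that $t:=t_{im}(x)>0$. Let $z\ne x$ be a point at which the same pair is active, with $\rho:=\|z-x\|$ sufficiently small, and put $t':=t-2\ell\rho>0$. We claim that the parallelogram $[x,z]+[0,t']e^m$ misses $W$. If $(j,m)$ is not admissible, then $W_j$ has positive distance from $[x,Px]$. If it is admissible, then either $t_{jm}(x)<0$ or $t_{jm}(x)\ge t$, so $t_{jm}$ takes no value in $[0,t']$ on $[x,z]$. This proves the claim. The segment $[z,Pz[$ also misses $W$, and $|t_{im}(z)-t|\le\ell\rho$. Hence the polygonal path through
$$Px,\qquad x+t'e^m,\qquad z+t'e^m,\qquad Pz$$
lies in $U$ except for its endpoints. Its length is at most $(5\ell+1)\rho$.

On $U$ each $h_j$ has a constant slope $p_j$ along $e^j$. So $\widetilde F:=F-\langle p,\cdot\rangle$ is locally $\sqrt k\,\eta$-Lipschitz on $U$. At both $x$ and $z$ we have $r_m-r_m\circ P=\widetilde F-\widetilde F\circ P$. Estimating $\widetilde F$ along $[x,z]$ and along the path, we obtain
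$$
|E(x)-E(z)|\le\big((1+\ell)+\sqrt k\,(5\ell+2)+4\ell\big)\eta\rho\le C\eta\|x-z\|\;.
$$
The function $E$ is Lipschitz and $W$ is a null set. Almost every $x\notin W$ is a point of differentiability of $E$ and, for some pair active at $x$, a density point of the set where that pair is active. Thus $\|\nabla E\|\le C\eta$ almost everywhere.
\end{proof}

\subsection{Induction on the Dimension}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
We prove the following statement for $k=0,\dots,n$. There is $L_k$, depending only on $k$ and $n$, such that for every $k$-complex $Y\subset\R^n$ some DS function $H$ makes $\phi-H$ $(L_k\eps)$-Lipschitz on $Y$. For $k=0$ we have $Y=\{0\}$, and the case $k=n$ is the theorem.

Assume the statement for $k-1$. By Lemmas~\ref{lem:flat}(ii) and~\ref{lem:glue}, we may suppose that $Y$ is a stack over a subspace $V$, which we identify with $\R^k$. Let $\Phi_\alpha(u)=u+\Theta_\alpha(u)$ parametrize its sheets, and put
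$$F_\alpha:=\phi\circ\Phi_\alpha\;,\qquad\rho_{\alpha\beta}:=\|\Phi_\alpha-\Phi_\beta\|\;.$$

\emph{Step 1: bounds between the sheets.} Choose DS functions $g_m$ on $\R^n$ with $\Lip_{e^m}(\phi-g_m)\le\eps$. Pass from $z$ to $x$ by changing one coordinate at a time, and add up the increments of $g_m$ on the $m$-th move. The sum $\Gamma(x,z)$ is DS on $\R^{2n}$ and
$$|\phi(x)-\phi(z)-\Gamma(x,z)|\le\sqrt n\,\eps\|x-z\|\;.$$
Put $b_{\alpha\beta}:=\Gamma(\Phi_\alpha,\Phi_\beta)+(\sqrt n+L_{k-1})\eps\rho_{\alpha\beta}$. Then $b_{\alpha\beta}-F_\alpha+F_\beta$ lies between $L_{k-1}\eps\rho_{\alpha\beta}$ and $C\eps\rho_{\alpha\beta}$. So closed chains have nonnegative sums, and the triangle inequality for $\rho$ yields
\begin{equation}\label{eq:bstar}
L_{k-1}\eps\rho_{\alpha\beta}\le b^*_{\alpha\beta}-F_\alpha+F_\beta\le C\eps\rho_{\alpha\beta}\;.
\end{equation}

\emph{Step 2: approximation on each sheet.} By Lemmas~\ref{lem:hinge} and~\ref{lem:comp}, for $m=1,\dots,k$ each of the functions $F_\alpha$ and $b^*_{\alpha\beta}$ is within $C\eps$ of an $e^m$-hinge on $\R^k$ with respect to $\Lip_{e^m}$. By Lemma~\ref{lem:flat}(i), the walls of all these hinges lie in a $\delta$-flat $(k-1)$-complex $W\subset\R^k$, with $\delta=1/(18\sqrt k)$. The set $\bigcup_\alpha\Phi_\alpha(W)$ is a $(k-1)$-complex in $\R^n$. By induction, there is a DS function $H^0$ such that $\phi-H^0$ is $(L_{k-1}\eps)$-Lipschitz on it. Lemma~\ref{lem:walls} now provides DS functions $G_\alpha$ on $\R^k$ with
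$$G_\alpha=H^0\circ\Phi_\alpha\ \text{ on }W,\qquad\Lip(F_\alpha-G_\alpha)\le C\eps\;.$$

\emph{Step 3: the bounds fail only with small slope.} Let $s=s_{\alpha\beta}:=b^*_{\alpha\beta}-G_\alpha+G_\beta$. We claim that $\min\{s,0\}$ is $C\eps$-Lipschitz. For a suitable $C_2$, the function $s$ has three properties.
\begin{itemize}
\item[(a)] $s\ge0$ on $W$. This follows from \eqref{eq:bstar}, because $G_\alpha-G_\beta\le F_\alpha-F_\beta+L_{k-1}\eps\rho_{\alpha\beta}$ on $W$.
\item[(b)] $s\ge(F_\alpha-G_\alpha)-(F_\beta-G_\beta)\ge-C_2\eps\|\cdot\|$ on $\R^k$, again by \eqref{eq:bstar}.
\item[(c)] For each component $U$ of $\R^k\setminus W$ there is $p\in\R^k$ such that $s-\langle p,\cdot\rangle$ is locally $C_2\eps$-Lipschitz on $U$. Indeed, each $e^m$-hinge of Step~2 has a constant slope along $e^m$ on $U$.
\end{itemize}
Suppose that $s(u)<0$ at some $u\in U$ and that $\|p\|>2C_2\eps$. Along the ray from $u$ in direction $-p$, the function $s$ decreases at a rate of at least $\|p\|-C_2\eps>C_2\eps$ as long as the ray stays in $U$. By (a) the ray never reaches $W$, and this contradicts (b). Hence $\|\nabla s\|\le3C_2\eps$ almost everywhere on $\{s<0\}$, which proves the claim.

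\emph{Step 4: correction.} Since $s_{\alpha\alpha}=0$, we have
$$
H_\alpha:=\min_\beta\,(G_\beta+b^*_{\alpha\beta})=G_\alpha+\min_\beta\min\{s_{\alpha\beta},0\}\;.
$$
These functions are DS, and $E_\alpha:=F_\alpha-H_\alpha$ is $C\eps$-Lipschitz by Steps~2 and~3. From \eqref{eq:chain} we get $H_\alpha-H_\beta\le b^*_{\alpha\beta}$ for all $\alpha,\beta$. So \eqref{eq:bstar} gives $|E_\alpha-E_\beta|\le C\eps\rho_{\alpha\beta}$.

Let $x=\Phi_\alpha(u)$ and $z=\Phi_\beta(u')$. Then $\|u-u'\|\le\|x-z\|$ and $\rho_{\alpha\beta}(u')\le(2+\Lambda)\|x-z\|$. Consequently $|E_\alpha(u)-E_\beta(u')|\le C\eps\|x-z\|$. Thus $E(\Phi_\alpha(u)):=E_\alpha(u)$ is a well-defined $C\eps$-Lipschitz function on $Y$. On the sheet $\alpha$ we have $\phi-E=H_\alpha\circ\pi_V$. Lemma~\ref{lem:ext} extends $\phi-E$ to a DS function $H$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
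The first inequality in (i) is Remark~\ref{rem:easy}. If $\tau(\phi)<\infty$, then $\phi$ is Lipschitz and $\omega(\phi)\le3\tau(\phi)$ by Proposition~\ref{prop:one}. Theorem~\ref{thm:joint} then gives the second inequality.

Let $f$ be directed subdifferentiable at $x$ and $h=\delta^*(\cdot,A)-\delta^*(\cdot,B)$. By Theorem~\ref{thm:BFR}, linearity and Lemma~\ref{lem:norm}(i),
\begin{equation}\label{eq:compare}
\tfrac1{\sqrt2}\Lip(\phi-h)\le\big\|\dd f(x)-(J_n(A)-J_n(B))\big\|\le\Lip(\phi-h)\;.
\end{equation}
So (ii) follows from (i). If $\tau(\phi)=0$, then (i), Theorem~\ref{thm:BFR} and Lemma~\ref{lem:norm}(ii) show that $\phi$ is directed subdifferentiable at $0$, and hence so is $f$ at $x$. Now (iii) follows from (ii) and \eqref{eq:compare}.

Finally, let $J_n(A_k)-J_n(B_k)$ converge to a given element of $\Dz$. By \eqref{eq:compare}, the functions $\delta^*(\cdot,A_k)-\delta^*(\cdot,B_k)$ form a Cauchy sequence in the Lipschitz norm. Their limit is homogeneous, has index zero by (i), and has the given element as its directed subdifferential at $0$ by (iii). It is unique, since its values on $\Sn$ are the scalar component of that element.
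\end{proof}

\section{The Class of Functions of Index Zero}\label{SecClass}

The proof shows that $\tau$ and $\omega$ are comparable. With Lemma~\ref{lem:hinge} this gives a geometric form of the criterion. It parallels the description of regulated functions as uniform limits of step functions.

\begin{corollary}
A homogeneous function $\phi$ has index zero iff for every $v\in\Sn$ and $\eta>0$ there are finitely many graphs of DS functions over $v^\perp$ such that, in each of the bands they determine, all slopes of $\phi$ on sections lie within $\eta$ of one number.
\end{corollary}
\begin{proof}
Necessity follows from Proposition~\ref{prop:one} and Lemma~\ref{lem:hinge}. Conversely, (P) with linear $h_B$ shows that $\omega(\phi)=0$ and that every $\Lip_v\phi$ is finite. So $\phi$ is Lipschitz, and Theorem~\ref{thm:joint} and Remark~\ref{rem:easy} apply.
\end{proof}

\begin{remark}
On this class the multivariate chain rule has the form anticipated in \cite[Sect.~4]{BFR16}. Let $\Psi:\R^m\to\R^n$ be Fr\'echet differentiable at $z$ with Jacobian $T$. Let $f$ be locally Lipschitz and directionally differentiable at $x=\Psi(z)$, with $\tau(f'(x;\cdot))=0$. Then $(f\circ\Psi)'(z;l)=f'(x;Tl)$ and $\delta^*(Tl,A)=\delta^*(l,T^\top A)$. By Theorem~\ref{thm:main}, any sequences as in \eqref{eq:limit} satisfy
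$$
\dd(f\circ\Psi)(z)=\lim_{k\to\infty}\big(J_m(T^\top A_k)-J_m(T^\top B_k)\big)\;.
$$
\end{remark}

The first two examples place the class strictly between the QD functions and the directed subdifferentiable ones.

\begin{exam}
The homogeneous function $f(x_1,x_2):=\inf_{k\ge1}|x_1-x_2/k|$ of \cite[Example~5.1]{BFR14} is directed subdifferentiable at $0$ and is not QD there. More is true. The derivative of $f(\cdot,1)$ takes both values $\pm1$ on intervals arbitrarily close to $0$ from the right, whereas the right derivative of $h(\cdot,1)$ has a right limit at $0$ for each DS function $h$. Hence $\Lip(f-h)\ge1$. By \eqref{eq:compare}, the distance from $\dd f(0)$ to $\mathcal D_0(\R^2)$ is at least $1/\sqrt2$.
\end{exam}

\begin{exam}
A homogeneous function that is $C^2$ outside the origin is DS, since adding a large multiple of the norm makes it convex. By approximation on the sphere, a homogeneous function that is $C^1$ outside the origin has index zero. Let $\theta$ be such a $C^1$ function on $\R^2$ for which the derivative of $\theta(\cdot,1)$ has unbounded variation on $[0,1]$. It has index zero and is not DS.

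The functions $\pm(y-\theta(u))$ on $\R^2\times\R$ also have index zero. Their maximum $\phi:=|y-\theta(u)|$ is directed subdifferentiable at $0$ by \cite[Lemma~5.3]{BFR14}, but $\omega(\phi)\ge1$. Otherwise there would be an $e^3$-hinge $h$ with $\Lip_{e^3}(\phi-h)<1$. Then $h(u,\cdot)$ would have a kink at $\theta(u)$ for every $u$, so the walls of $h$ would cover the graph of $\theta$, contradicting (D3). Thus the exact maximum rule of \cite{BFR16} leads out of $\mathcal D_0(\R^3)$.
\end{exam}

The last example shows that trapezoids cannot be replaced by collinear steps, i.e.~steps with $b=0$, although these suffice for $\eps=0$ by Remark~\ref{rem:easy}.

\begin{exam}
For $u\in\R^2\setminus\{0\}$ put $t:=u_2/\|u\|$ and $w(u):=\|u\|t^4$, and let $w(0):=0$. Then $w$ is DS. Define
$$
\phi(u,y):=\sin^2(t^{-2})\,\min\{y_+,w(u)\}\;,\qquad\phi(u,y):=0\ \text{ if }u_2=0\;.
$$

(i) We have $\tau(\phi)>0$. Otherwise there is a DS function $h$ with $\Lip(\phi-h)\le1/4$. The DS function $H(u):=h(u,w(u))-h(u,0)$ is then within $w/4$ of $w\sin^2(t^{-2})$. On the half-line $u_1=1$, $u_2>0$ consider the points where $t^{-2}=j\pi/2$. There $H$ is alternately at least $3w/4$ and at most $w/4$. The values of $w$ are of order $j^{-2}$ and the gaps are of order $j^{-3/2}$. So for large $j$ the slopes of $H$ between consecutive points alternate in sign and have size of order $j^{-1/2}$. This is impossible, because the derivative of $H(1,\cdot)$ has bounded variation.

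(ii) For every $\eps>0$ there is a sublinear $g$ such that \eqref{eq:control} holds for all steps with $b=0$. Let $\eta>0$ be small. Using a smooth cutoff, write $\sin^2(t^{-2})=\kappa_1(t)+\kappa_2(t)$, where $\kappa_1$ is smooth, $0\le\kappa_2\le1$, $\kappa_2=0$ for $|t|\ge\eta$ and $\kappa_2'(t)=O(|t|^{-3})$. The function $\kappa_1(t)s$ on the cone $\{(u,s)\,|\,|s|\le\|u\|\}$ has a homogeneous extension that is smooth outside the origin. Hence $\kappa_1\min\{y_+,w\}$ is DS. It remains to treat $\phi_2:=\kappa_2\min\{y_+,\widetilde w\}$, where $\widetilde w:=\min\{w,\eta^4\|u\|\}$ is DS and $\Lip\widetilde w=O(\eta^3)$.

As a function of $u$, $\kappa_2$ satisfies $\widetilde w\,\|\nabla\kappa_2\|=O(\eta)$. Consider a line traversed at unit speed, on which $y$ has velocity $\beta$. Along it, up to $O(\eta)$, the derivative of $\phi_2$ equals $\beta\kappa_2$ on $I:=\{0<y<\widetilde w\}$ and $0$ elsewhere. If $|\beta|\le\sqrt\eta$, this derivative is $O(\sqrt\eta)$. Otherwise $I$ is empty or an interval of length at most $3\inf_I\widetilde w/\sqrt\eta$, so $\kappa_2$ oscillates by $O(\sqrt\eta)$ on $I$. The derivative is then within $O(\sqrt\eta)$ of a step function with jumps of size at most $|\beta|$ at the ends of $I$. Write $\widetilde w=w_1-w_2$ with sublinear $w_i$. The function $g:=|y|+|y-\widetilde w|+w_1+w_2$ is sublinear, and its derivative along the line jumps by at least $|\beta|$ at both ends of $I$. So \eqref{eq:control} holds for $\phi_2$ and $b=0$ with $\eps=O(\sqrt\eta)$.
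\end{exam}

\section{Conclusions}

The directional derivative determines not only the directed subdifferential but also, through the trapezoid index, its distance from the space generated by convex sets, up to a dimensional factor. Quasidifferentiable functions are those whose directional derivative passes the $0$-test. Passing the $\eps$-test for every $\eps>0$ is necessary and sufficient for the representation of \cite{BFR14} to hold as a norm limit.

We have not estimated the constants $C_n$, and we do not know whether they can be chosen independently of the dimension. It would also be useful to identify a smaller family of trapezoid walks that suffices for the test, as a step towards computing the approximating convex sets.

\end{document}
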